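\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Os}{O_{*}}
\newcommand{\tri}{\triangle}

\title{Optimal Universal Compression of\\ Replica Symmetric Exponential Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study universal one-to-one compression of the unlabeled structure of a dense exponential random graph on $n$ vertices. The model is specified by the counts of $d$ fixed subgraphs, one of which is the edge. For almost every parameter in the replica symmetric phase, and hence for almost every model with nonnegative interactions, we determine the optimal code length at overflow probability $\epsilon$ up to an additive constant. Not knowing the parameter costs $\frac r2\log n+O(1)$, where $r\le2$ is the rank of the matrix that lists the numbers of wedges and triangles in the $d$ subgraphs. The cost does not grow with $d$ because at most three functions of the parameter can be learned from one graph. In the same range of parameters we obtain a complete asymptotic expansion of the normalizing constant and a Berry--Esseen bound of order $1/n$.
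\end{abstract}

\section{Introduction}
When the vertex names of a network carry no information, it is enough to store its isomorphism class, or \emph{structure}. Choi and Szpankowski \cite{CS} showed that for Erd\H{o}s--R\'enyi graphs this reduces the entropy by about $\log n!$. Iri \cite{Iri} considered the universal version of the problem for one-to-one codes, which need not be prefix-free. He adapted the Type Size (TS) code of Kosut and Sankar \cite{KS}, bounded the length that it exceeds with probability at most $\epsilon$, and proposed extending this finite blocklength analysis to more realistic network models. Universal codes with the optimal leading terms are known for block models \cite{BWWW} and for sparse graphs \cite{DA}.

The models suited to a method of types are those in which the probability of a graph depends on a few counts. These are the \emph{exponential random graph models} \cite{FS,CD}, a standard tool in the study of social networks. The log-probability of a graph is an affine function of its numbers of edges, stars, triangles and other small subgraphs. For regular $d$-parameter exponential families of sequences of length $m$, the minimax redundancy is about $\frac d2\log m$ \cite{Ris}, and the third-order term of universal one-to-one coding is $(\frac d2-1)\log m$ \cite{IK}. With $m=\binom n2$, these formulas suggest $d\log n$ and $(d-2)\log n$ for graphs.

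We show that in the replica symmetric phase both suggestions are wrong for every $d\geq2$. This is the phase in which a constant graphon $p$ maximizes the free energy. We construct one code, which does not depend on the subgraphs, the parameter or $\epsilon$, whose length at almost every parameter of the phase is at most
\begin{equation}\label{eq:intro}
mH(p)-\log n!+\kappa n+\sigma\sqrt m\,Q^{-1}(\epsilon)+\Big(\frac r2-1\Big)\log n+O(1)
\end{equation}
with probability at least $1-\epsilon$. Here $\kappa$ and $\sigma$ are explicit, and $r\in\{0,1,2\}$ is the rank of the $2\times d$ matrix of the numbers of wedges and triangles in the chosen subgraphs. Locally, a code can improve on \eqref{eq:intro} by $s$ only on a set of parameters of volume $O(e^{-s})$. The local minimax redundancy is $(1+\frac r2)\log n+O(1)$.

The reason is that the Fisher information has three scales. It has order $n^2$ in one direction, order $n$ in $r$ more, and is bounded in all the others. In particular, in this phase the parameter of a model with four or more terms cannot be estimated consistently from one graph.

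To reach a bounded error in \eqref{eq:intro} we need sharp information about the model itself. Bhamidi, Bresler and Sly \cite{BBS} and Chatterjee and Diaconis \cite{CD} found that models with nonnegative interactions resemble Erd\H{o}s--R\'enyi graphs to first order. The logarithm of the normalizing constant was computed with error $o(n^2)$ in \cite{CD}, and with error $O(n^{2-c})$ in \cite{CDe,El}. We expand it to all orders in $1/n$. For nonnegative interactions, quantitative central limit theorems were proved by Fang, Liu, Shao and Zhao \cite{FLSZ} in the subcritical regime and by Winstein \cite{Win} at low temperature. Higher-order concentration and conditional limit theorems at high temperature are in \cite{SS,FLSW}. Our normal approximation has error $O(1/n)$, and it allows both low temperature and interactions of either sign. The closest precedent for the separation of scales is the analysis of the two-star model by Mukherjee and Xu \cite{MX}, who estimate both of its parameters from the degrees.

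Our tools are the expansion of subgraph counts in centered edge variables \cite{Jan}, Chatterjee's moment inequality \cite{Cha}, and Stein's method \cite{CGS}. The converse follows the idea, from \cite{KS}, of mixing sources that need the same length.

Section \ref{sec:pre} defines the model and the coding problem. Section \ref{sec:code} gives the code and the estimates that control its type classes. The coding theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:con} lists open questions. The estimates on the model are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural, $m=\binom n2$, $H$ is the binary entropy function, and $Q$ is the standard normal tail function. A \emph{wedge} is a path with two edges.

Fix nonisomorphic simple graphs $F_1,\dots,F_d$ without isolated vertices. The graph $F_i$ has $e_i\geq1$ edges, and $F_1$ is a single edge. For a graph $G$ on $[n]$, let $t(F,G)$ be the probability that a uniformly random injection $V(F)\to[n]$ maps edges to edges. For $\theta,\beta\in\mathbb R^d$ put
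\[
f_\theta(G)=m\sum_{i=1}^d\theta_i\,t(F_i,G),\qquad P_\beta(G)=e^{f_\beta(G)-\psi_n(\beta)},\qquad \imath_\beta(G)=-\log P_\beta(G),
\]
where $\psi_n$ normalizes $P_\beta$. The first and second derivatives of $\psi_n$ in direction $\theta$ are the mean $\E_\beta f_\theta$ and the variance $\V_\beta f_\theta$. We also write $P_\beta$ for the law of the structure $S$ of $G$.

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. With $t(F,W)$ the usual homomorphism density, its free energy is
\[
\Phi_\beta(W)=\sum_i\beta_i\,t(F_i,W)+\int H(W).
\]
The parameter $\beta$ is \emph{replica symmetric} if a constant maximizes $\Phi_\beta$. We call it \emph{stable} if this maximum is nondegenerate: for some $p=p(\beta)\in(0,1)$ and $\eta>0$,
\begin{equation}\label{eq:stable}
\Phi_\beta(W)\le\Phi_\beta(p)-\eta\|W-p\|_2^2\qquad\text{for all }W.
\end{equation}
Let $\R$ be the set of stable parameters, and let $\R'=\{\beta\in\R:p(\beta)\ne\frac12\}$.

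For a graph $J$ without isolated vertices, let $N(J,F)$ be the number of subgraphs of $F$, not necessarily induced, that are isomorphic to $J$. Set
\[
\theta_J=\sum_i\theta_i\,N(J,F_i)\,p^{e_i-e(J)} .
\]
When we work under $P_\beta$, these coefficients are evaluated at $p=p(\beta)$. The subscripts $-$, $\wedge$, $\tri$ and $=$ denote an edge, a wedge, a triangle and two disjoint edges. Define
\[
\nu=p(1-p),\qquad\lambda=\log\frac p{1-p},\qquad a=\nu\beta_\wedge,\qquad b=2\nu(\beta_\wedge+\beta_=).
\]
Since $p$ is a stationary point, $\beta_-=\lambda$. Writing $\bar\beta=(\beta_2,\dots,\beta_d)$, we can therefore recover $\beta$ from $(p,\bar\beta)$ by
\begin{equation}\label{eq:coord}
\beta_1=\log\frac{p}{1-p}-\sum_{i\ge2}\beta_ie_ip^{e_i-1}.
\end{equation}

\begin{Lemma}\label{lem:stable}
\begin{enumerate}
\item[(a)] The set $\R$ is open, and $a<1$ and $b<1$ on it. The pair $(p,\bar\beta)$ is a smooth coordinate system on $\R$, in which $\partial\beta_1/\partial p=(1-b)/\nu$.
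\item[(b)] The stable parameters with a given $p$ form a convex set. It contains the Erd\H{o}s--R\'enyi parameter, for which $\bar\beta=0$.
\item[(c)] Lebesgue almost every replica symmetric parameter is in $\R'$. Every $\beta$ with $\beta_2,\dots,\beta_d\ge0$ is replica symmetric.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix \ref{app:stable}.
\end{proof}

The constants in \eqref{eq:intro} are given by
\[
g(\beta)=-\frac12\log(1-a)-\frac a2+\frac34\nu^3\beta_\tri^2,\qquad
\kappa=g-\langle\beta,\nabla g\rangle,\qquad \sigma=|\lambda|\sqrt{\frac{\nu}{1-b}},
\]
\[
r=\operatorname{rank}\begin{pmatrix}N(\wedge,F_1)&\cdots&N(\wedge,F_d)\\ N(\tri,F_1)&\cdots&N(\tri,F_d)\end{pmatrix}.
\]
The gradient of $g$ includes its dependence on $\beta$ through $p$. Rescaling rows and columns shows that $\theta\mapsto(\theta_\wedge,\theta_\tri)$ has rank $r$ for every $p$. For example, $r=1$ for the edge-triangle model, and $r=2$ for every list that contains the wedge and the triangle.

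A code $\phi$ is an injection from the structures on $n$ vertices to the finite binary strings. Lengths are measured in nats, so a string of $k$ bits has length $\ell=k\log2$. For fixed $\epsilon\in(0,1)$ let
\[
L_n(\epsilon,\phi,\beta)=\min\{L:P_\beta(\ell(\phi(S))>L)\le\epsilon\}.
\]
Up to one bit, this is $m$ times the $\epsilon$-coding rate of \cite{Iri}. Throughout, $n$ is large, and all estimates are uniform on compact subsets of the parameter set in question. The positive constants $c,C$ may change from line to line.

\section{Type Size Code}\label{sec:code}
\subsection{The Code}
Two structures have the same \emph{type} if they contain equally many copies of each $F_i$. A \emph{box} is a subset of $\R$ that is a product of nondegenerate compact rational intervals in the coordinates $(p,\bar\beta)$. For a box $B$, define the empirical entropy
\[
\hat\imath_B(G)=\min_{\beta\in B}\imath_\beta(G).
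\]
It depends only on the type, and at most $e^{\hat\imath_B(G)}$ labeled graphs have the type of $G$. The TS code sorts type classes by their size. Our variant sorts them by this upper bound. The \emph{$B$-order} lists the asymmetric structures by increasing $\hat\imath_B$, followed by those with a nontrivial automorphism. Ties are broken arbitrarily.

There are countably many pairs consisting of a list $F_1,\dots,F_d$ and a box $B\subset\R'$. Enumerate them, and let $\operatorname{pos}_j(S)$ be the position of $S$ in the $j$th order. (Lists with a graph on more than $n$ vertices are skipped.) The code $\phi^*$ sorts structures by $\min_jj^2\operatorname{pos}_j(S)$ and gives them the strings $\emptyset,0,1,00,\dots$ in turn. Since $\sum_j j^{-2}<2$,
\begin{equation}\label{eq:merge}
\ell(\phi^*(S))\le\log\operatorname{pos}_j(S)+\log(2j^2).
\end{equation}

\subsection{Type Class Sizes}
For Erd\H{o}s--R\'enyi graphs, type classes are counted with binomial coefficients. The next three results take their place.

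\begin{Theorem}\label{thm:Z}
There are continuous functions $g_0,g_1,\dots$ on $\R$ such that, for every $K\geq0$ and $\beta\in\R$,
\[
\psi_n(\beta)=m\Phi_\beta(p)+ng(\beta)+\sum_{k=0}^{K-1}g_k(\beta)n^{-k}+O(n^{-K}).
\]
The entropy of the labeled graph is $\E_\beta\imath_\beta=mH(p)+\kappa n+O(1)$.
\end{Theorem}

\begin{Lemma}\label{lem:var}
For $\beta\in\R$ and $\theta\in\mathbb R^d$, put $\mathcal I=n^2\theta_-^2+n\theta_\wedge^2+n\theta_\tri^2$. Then
\[
c\,\mathcal I-C|\theta|^2\le\V_\beta f_\theta\le C\,\mathcal I+C|\theta|^2 .
\]
\end{Lemma}

\begin{Theorem}\label{thm:BE}
Let $\beta\in\R$, and let $\theta$ be bounded, with $|\theta_-|$ bounded away from zero. Put $s_n^2=m\nu\theta_-^2/(1-b)$. Then
\[
\sup_x\big|P_\beta(f_\theta-\E_\beta f_\theta>xs_n)-Q(x)\big|\le C/n .
\]
In particular, $f_\theta$ lies in any given interval of length one with probability $O(1/n)$.
\end{Theorem}

The proofs are in Appendices \ref{app:Z}, \ref{app:var} and \ref{app:BE}. The order $1/n$ in Theorem \ref{thm:BE} is best possible, because the number of edges is an integer. We now use these results to bound the total size of the classes that come first in the $B$-order.

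\begin{Lemma}\label{lem:net}
Divide the range of $p$ in a box $B$ into $n$ equal intervals. There is a set $\mathcal N\subset B$, consisting of $O(n^{r/2})$ parameters for each of the $n+1$ endpoints $p$, such that
\[
\max_{\beta\in B}P_\beta(G)\le C\max_{\gamma\in\mathcal N}P_\gamma(G)\qquad\text{for every }G.
\]
\end{Lemma}
\begin{proof}
Let $[p_0,p_1]$ be one of the intervals. Cut the range of $\bar\beta$ according to the square, in a grid of mesh $n^{-1/2}$, that contains $(\beta_\wedge,\beta_\tri)$ evaluated at $p_0$. This gives $O(n^{r/2})$ polytopes, each with $O(1)$ vertices. A \emph{cell} is the set of $\beta$ with $p\in[p_0,p_1]$ and $\bar\beta$ in one of them. The right side of \eqref{eq:coord} is affine in $\bar\beta$ and increasing in $p$. So a cell is a convex polytope in the original coordinates, with $O(1)$ vertices, each having $p\in\{p_0,p_1\}$. Let $\mathcal N$ consist of the vertices of all cells.

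Let $\theta$ be the difference of two points of a cell. Each of them satisfies $\beta_-=\lambda$ at its own $p$. Hence $\theta_-=O(1/n)$ throughout the cell, and also $\theta_\wedge,\theta_\tri=O(n^{-1/2})$. By Lemma \ref{lem:var}, the second derivative of $\psi_n$ in direction $\theta$ is $O(1)$ on the cell. Write a point of the cell as a convex combination $\beta=\sum_j t_j\gamma_j$ of vertices. Taylor's formula at $\beta$ gives $\sum_j t_j\psi_n(\gamma_j)\le\psi_n(\beta)+C$. Therefore $\log P_\beta\le\sum_j t_j\log P_{\gamma_j}+C$.
\end{proof}

\begin{Lemma}\label{lem:count}
For a box $B\subset\R'$ and every $x$, at most $Cn^{r/2-1}e^x$ labeled graphs have $\hat\imath_B\le x$.
\end{Lemma}
\begin{proof}
Let $\gamma\in B$ and $H_\gamma=\E_\gamma\imath_\gamma$. For $t=\pm1/n$, Lemma \ref{lem:var} gives
$P_{(1+t)\gamma}/P_\gamma=\exp(t(H_\gamma-\imath_\gamma)+O(1))$.
Given $y$, let $t$ have the sign of $H_\gamma-y$, and apply Theorem \ref{thm:BE} to $f_\gamma$ under $P_{(1+t)\gamma}$. We obtain
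\[
P_\gamma(y-1<\imath_\gamma\le y)\le Cn^{-1}e^{-|y-H_\gamma|/n}.
\]
Each graph in this event has probability at least $e^{-y}$. Summing over $y=x,x-1,\dots$ gives
\begin{equation}\label{eq:count}
|\{G:\imath_\gamma(G)\le x\}|\le Cn^{-1}e^{x}e^{-|x-H_\gamma|/n}.
\end{equation}
By Lemma \ref{lem:net}, it suffices to sum \eqref{eq:count} over $\gamma\in\mathcal N$, with $x+C$ in place of $x$. Theorem \ref{thm:Z} gives $H_\gamma/n=\frac n2H(p(\gamma))+O(1)$, and $H'$ is bounded away from zero on $B$. Hence $\sum_{\gamma\in\mathcal N}e^{-|x-H_\gamma|/n}=O(n^{r/2})$, uniformly in $x$.
\end{proof}

\section{Main Results}\label{sec:main}
Put
\[
x_n(\beta)=mH(p)+\kappa n+\sigma\sqrt m\,Q^{-1}(\epsilon),\qquad
L_n^*(\beta)=x_n(\beta)-\log n!+\Big(\frac r2-1\Big)\log n .
\]

\begin{Theorem}\label{thm:main}
Fix $F_1,\dots,F_d$, a compact set $\Theta\subset\R'$ and $\epsilon\in(0,1)$. There is a constant $C$ such that the following hold for all large $n$.
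\begin{enumerate}
\item[(a)] $L_n(\epsilon,\phi^*,\beta)\le L_n^*(\beta)+C$ for all $\beta\in\Theta$.
\item[(b)] For every code $\phi$ and every $s\ge0$,
\[
\operatorname{Vol}\{\beta\in\Theta:L_n(\epsilon,\phi,\beta)\le L_n^*(\beta)-s\}\le Ce^{-s}.
\]
\item[(c)] For a known $\beta\in\Theta$, the optimum $\min_\phi L_n(\epsilon,\phi,\beta)$ is within $C$ of $L_n^*(\beta)-\frac r2\log n$.
\end{enumerate}
\end{Theorem}

Part (c) is the analogue of the expansion for a known memoryless source \cite{KV}. For $d=1$ we have $r=\kappa=0$, and $L_n^*$ is smaller by $\log n$ than the bound of \cite{Iri}. The term $\kappa n$ arises from the dependence between edges and has the same order as the dispersion term.

For prefix codes the usual criterion is redundancy, measured by the relative entropy $D$.

\begin{Theorem}\label{thm:red}
If $\Theta\subset\R$ is compact with nonempty interior, then for labeled graphs and for structures,
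\[
\min_{P}\max_{\beta\in\Theta}D(P_\beta\|P)=\Big(1+\frac r2\Big)\log n+O(1).
\]
\end{Theorem}

The last theorem identifies the parameters that these codes pay for.

\begin{Theorem}\label{thm:est}
If two stable parameters have the same $(p,\beta_\wedge,\beta_\tri)$, their laws have bounded relative entropy in both directions and are mutually contiguous. On $\R$, the numbers of edges, wedges and triangles give estimators of $p$, $\beta_\wedge$ and $\beta_\tri$ whose errors are, in probability, $O(n^{-1})$, $O(n^{-1/2})$ and $O(n^{-1/2})$. Thus $\beta$ can be estimated consistently on a nonempty open subset of $\R$ if and only if $d=1+r$.
\end{Theorem}

\section{Proofs of the Theorems}\label{sec:proof}
Apply Theorems \ref{thm:Z} and \ref{thm:BE} with $\theta=\beta\in\R'$, so that $\theta_-=\lambda\neq0$. For every $A>0$ they give a constant $C_A$ such that
\begin{equation}\label{eq:quant}
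P_\beta(\imath_\beta>x_n(\beta)+C_A)\le\epsilon-\frac An,\qquad
P_\beta(\imath_\beta\le x_n(\beta)-C_A)\le1-\epsilon-\frac An .
\end{equation}

\subsection{Achievability}
Changing one pair of vertices changes $f_\beta$ by $O(1)$. So every conditional edge probability lies in $[c,1-c]$. A permutation that moves $j\geq2$ vertices moves at least $j(n-2)/2$ pairs. If it is an automorphism, the states of at least half of these pairs are determined by the others. Hence $G$ has a nontrivial automorphism with probability at most $\sum_{j\ge2}n^j(1-c)^{j(n-2)/4}\le1/n$.

Cover $\Theta$ by finitely many boxes in $\R'$, and let $B$ contain $\beta$. By \eqref{eq:quant}, with probability at least $1-\epsilon$ the graph is asymmetric and $\hat\imath_B\le\imath_\beta\le x_n(\beta)+C_1$. An asymmetric structure has $n!$ labelings. By Lemma \ref{lem:count}, the position of $S$ in the $B$-order is then at most $Cn^{r/2-1}e^{x_n(\beta)}/n!$. With \eqref{eq:merge}, this proves Theorem \ref{thm:main}(a). Sorting by $\imath_\beta$ instead, and using \eqref{eq:count}, gives the upper bound in (c).

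\subsection{Converse}
Choose $I\subset\{2,\dots,d\}$ indexing $r$ independent columns of the matrix that defines $r$. Call a box \emph{small} if its convex hull lies in $\R$. Let $\operatorname{BC}(\beta,\gamma)=\sum_G\sqrt{P_\beta(G)P_\gamma(G)}$.

\begin{Lemma}\label{lem:sep}
If $\beta$ and $\gamma$ lie in a small box and agree outside the coordinates $\{1\}\cup I$, then
\[
\operatorname{BC}(\beta,\gamma)\le\exp\big(-cn^2(p(\beta)-p(\gamma))^2-cn|\beta_I-\gamma_I|^2\big).
\]
\end{Lemma}
\begin{proof}
Let $\theta=\gamma-\beta$. Differentiating \eqref{eq:coord} along $\beta+t\theta$ gives $dp/dt=\nu\theta_-/(1-b)$. Consequently $|d\theta_-/dt|\le C|\theta_-|$. By Gr\"onwall's inequality, $|\theta_-|$ varies by a bounded factor for $t\in[0,1]$. So $|\theta_-|\ge c|p(\beta)-p(\gamma)|$ on the whole segment.

The choice of $I$ gives $\theta_\wedge^2+\theta_\tri^2\ge c|\theta_I|^2$. Also $|\theta|^2\le C(\theta_-^2+|\theta_I|^2)$. Lemma \ref{lem:var} therefore yields $\V f_\theta\ge c(n^2\theta_-^2+n|\theta_I|^2)$ on the segment. Finally,
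\[
-\log\operatorname{BC}(\beta,\gamma)=\frac{\psi_n(\beta)+\psi_n(\gamma)}2-\psi_n\Big(\frac{\beta+\gamma}2\Big)\ge\frac18\min_{0\le t\le1}\V_{\beta+t\theta}f_\theta .\qedhere
\]
\end{proof}

It suffices to prove Theorem \ref{thm:main}(b) for a small box in $\R'$ of sufficiently small diameter. On such a box, $x_n/m$ differs from $H(p)$ by $O(1/n)$ in the $C^1$ norm. Thus $(x_n/m,\bar\beta)$ is a coordinate system with Jacobian bounded above and below.

Fix a slice on which $x_n=x$ and the coordinates of $\bar\beta$ outside $I$ are constant. Let $\mathcal M$ be a set of parameters in the slice that satisfy $L_n(\epsilon,\phi,\beta)\le L_n^*(\beta)-s$ and whose coordinates $\beta_I$ are $n^{-1/2}$-separated. Lemma \ref{lem:sep} gives
\begin{equation}\label{eq:BCsum}
\sum_{\gamma\in\mathcal M}\operatorname{BC}(\beta,\gamma)\le C\qquad\text{for all }\beta\in\mathcal M.
\end{equation}

Put $\Sigma=\sum_{\gamma\in\mathcal M}P_\gamma$. Fix $\beta\in\mathcal M$ and a real $y$, and let $\mathcal E_j=\{y+j<\imath_\beta\le y+j+1\}$ for $j\ge0$. On $\mathcal E_j\cap\{\Sigma>e^{-y}\}$ we have $e^{j/2}\le\sqrt{\Sigma/P_\beta}\le\sum_\gamma\sqrt{P_\gamma/P_\beta}$. Moreover, $\sqrt{P_\beta P_\gamma}=\operatorname{BC}(\beta,\gamma)P_{(\beta+\gamma)/2}$. Hence
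\[
P_\beta(\mathcal E_j,\ \Sigma>e^{-y})\le e^{-j/2}\sum_{\gamma\in\mathcal M}\operatorname{BC}(\beta,\gamma)\,P_{(\beta+\gamma)/2}(\mathcal E_j)\le\frac{Ce^{-j/2}}n .
\]
The last step uses \eqref{eq:BCsum} and Theorem \ref{thm:BE} for $f_\beta$. That theorem applies because the diameter is small, so $\beta_-$ stays away from zero when evaluated at $p((\beta+\gamma)/2)$. Summing over $j$,
\[
P_\beta(\Sigma>e^{-y})\le P_\beta(\imath_\beta\le y)+C/n,
\]
with $C$ independent of $y$. By \eqref{eq:quant}, the right side is at most $1-\epsilon-1/n$ when $y=x-C_A$ and $A$ is a large constant.

The value of $L_n^*$ is constant on the slice. Let $\mathcal A$ be the set of labeled graphs whose structure has a codeword of length at most $L_n^*-s$. Then
\[
|\mathcal A|\le2\,n!\,e^{L_n^*-s}=2n^{r/2-1}e^{x-s},
\]
and $P_\beta(\mathcal A)\ge1-\epsilon$ for each $\beta\in\mathcal M$. Splitting $\mathcal A$ according to whether $\Sigma>e^{-y}$, we get
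\begin{equation}\label{eq:conv}
|\mathcal M|(1-\epsilon)\le\sum_{G\in\mathcal A}\Sigma(G)\le|\mathcal M|\Big(1-\epsilon-\frac1n\Big)+|\mathcal A|e^{-y}.
\end{equation}
So $|\mathcal M|\le Cn^{r/2}e^{-s}$. When $\mathcal M$ is maximal, balls of radius $n^{-1/2}$ about its points cover the exceptional part of the slice. That part therefore has $r$-dimensional volume at most $Ce^{-s}$, with counting measure if $r=0$. Fubini's theorem proves (b).

With $\mathcal M=\{\beta\}$, \eqref{eq:conv} shows that every set $\mathcal A$ with $P_\beta(\mathcal A)\ge1-\epsilon$ has at least $ce^{x_n(\beta)}/n$ elements. This is the lower bound in (c). \qed

\subsection{Proof of Theorem \ref{thm:red}}
Given its structure, $G$ is uniform among the labelings, whatever $\beta$ is. So the two redundancies are equal, and we work with labeled graphs. For the upper bound, cover $\Theta$ by finitely many boxes. Let $P$ be the uniform mixture over the $O(n^{1+r/2})$ parameters supplied by Lemma \ref{lem:net}. Then $P_\beta\le Cn^{1+r/2}P$ pointwise.

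For the lower bound, take a small box inside $\Theta$. Let $\mathcal M$ be a grid in it with mesh $1/n$ in $p$ and $n^{-1/2}$ in $\beta_I$, the rest of $\bar\beta$ being fixed. Then $|\mathcal M|\ge cn^{1+r/2}$, and \eqref{eq:BCsum} holds by Lemma \ref{lem:sep}. The average of $D(P_\beta\|P)$ over $\mathcal M$ is minimized by $P=\Sigma/|\mathcal M|$. For this $P$, Jensen's inequality gives
\[
D(P_\beta\|P)\ge\log|\mathcal M|-2\,\E_\beta\log\sum_{\gamma\in\mathcal M}\sqrt{P_\gamma/P_\beta}\ge\log|\mathcal M|-2\log C .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:est}}
Let $\beta$ and $\gamma=\beta+\theta$ have the same triple. By Lemma \ref{lem:stable}(b), the segment between them is stable with constant $p$, and on it $\theta_-=\theta_\wedge=\theta_\tri=0$. Lemma \ref{lem:var} gives
\[
D(P_\beta\|P_\gamma)=\int_0^1(1-t)\,\V_{\beta+t\theta}f_\theta\,dt=O(1),
\]
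and the same holds with the roles exchanged. Contiguity follows from the inequality
$P_\beta(\mathcal E)\log(1/P_\gamma(\mathcal E))\le D(P_\beta\|P_\gamma)+\log2$.
If $d>1+r$, every nonempty open subset of $\R$ contains two distinct such parameters. No estimator is consistent at both.

For the estimators we use the centered densities $\tau_J$ of Appendix \ref{app:mom}. The edge density is $\hat p=p+\tau_-$. The wedge and triangle densities centered at $\hat p$ are functions of the three counts. They equal $\tau_\wedge-\tau_-^2$ and $\tau_\tri-3\tau_-\tau_\wedge+2\tau_-^3$. By Lemmas \ref{lem:unrooted} and \ref{lem:three}, $\hat p-p=O(1/n)$ in probability, and $n$ times these two densities are within $O(n^{-1/2})$ of $\nu a/(1-a)$ and $3\nu^3\beta_\tri$. Solving for $\beta_\wedge$ and $\beta_\tri$ gives the estimators. If $d=1+r$, then $\beta$ is a smooth function of the triple. \qed

\section{Conclusion and Future Work}\label{sec:con}
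At almost every replica symmetric parameter, the optimal universal length for an exponential random graph structure is now determined up to a constant. A code pays for at most three parameters, however many subgraphs the model contains.

Our results leave out the unstable parameters, which include critical points and points of phase coexistence. Theorem \ref{thm:main} also leaves out $p=\frac12$, where $\sigma$ vanishes. It remains open what replaces $r$ when the optimal graphon is not constant, and whether a polynomial-time code attains \eqref{eq:intro}.

\appendix

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}
Whenever \eqref{eq:coord} holds, expanding about $p$ gives
\begin{equation}\label{eq:expand}
\Phi_\beta(p+V)-\Phi_\beta(p)=\sum_{J:\,e(J)\ge2}\beta_J\,t(J,V)-\int D(p+V\|p),
\end{equation}
where $D$ is now the binary relative entropy. By Cauchy--Schwarz, $|t(J,V)|\le\|V\|_2^2$ for each $J$ in the sum.

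(a) Taking $V$ to be a small constant in \eqref{eq:stable} gives $b<1$. Next take $W=x$ where exactly one coordinate is below $\zeta$, and $W=p$ elsewhere. Dividing \eqref{eq:stable} by $2\zeta$ and letting $\zeta\to0$ gives
\begin{equation}\label{eq:U}
U(x)\le U(p)-\eta(x-p)^2,\qquad\text{where}\quad U(x)=H(x)+\frac12\sum_i\beta_i\sum_{v\in V(F_i)}x^{\deg v}p^{e_i-\deg v}.
\end{equation}
Since $U''(p)=(a-1)/\nu$, we have $a<1$.

The derivative of \eqref{eq:coord} in $p$ is $(1-b)/\nu>0$. So each $\beta'$ near $\beta$ satisfies \eqref{eq:coord} with a nearby $p'$ that depends smoothly on $\beta'$. Fix a small $\zeta>0$, and then let $\beta'$ be close enough to $\beta$. If $p'+V$ is a graphon, so is $p+(1-\zeta)V$. The function $D(x\|p)/(x-p)^2$ extends continuously to $[0,1]\times(0,1)$. Therefore the right sides of \eqref{eq:expand} for $(\beta',p',V)$ and for $(\beta,p,(1-\zeta)V)$ differ by at most $\frac\eta4\|V\|_2^2$. Thus $\beta'$ is stable with constant $\eta/2$. This proves (a), and shows that $\eta$ can be taken uniform on compact sets.

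(b) For fixed $p$, \eqref{eq:expand} is affine in $\bar\beta$. At $\bar\beta=0$ it is at most $-2\|V\|_2^2$, by Pinsker's inequality.

(c) If $p$ is a maximizer for the parameter $(p,\bar\beta)$, the proof of (b) shows that $(p,t\bar\beta)$ is stable for $0\le t<1$. So for fixed $p$, each ray of vectors $\bar\beta$ contains at most one unstable parameter with maximizer $p$. These pairs $(p,\bar\beta)$ form a Borel null set, as do the pairs with $p=\frac12$. Their image under the smooth map \eqref{eq:coord} is null. The last assertion is from \cite{CD}: for $\bar\beta\ge0$, H\"older's inequality $t(F_i,W)\le\int W^{e_i}$ bounds $\Phi_\beta(W)$ by an average of its values at constants. \qed

\section{Moments of Centered Subgraph Densities}\label{app:mom}
We work under $P_\beta$ with $\beta\in\R$. We write $Z=\Os(z_n)$ if $\|Z\|_q\le C_qz_n$ for every finite $q$.

Let $X_e$ be the indicator that the pair $e$ is an edge, and let $\pi_e$ be its conditional mean given all other pairs. Put $y_e=X_e-p$ and $\xi_e=X_e-\pi_e$. For a function $\Psi$ of the graph, $\partial_e\Psi$ is its value at $X_e=1$ minus its value at $X_e=0$. The following is a form of Chatterjee's inequality \cite{Cha}.

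\begin{Lemma}\label{lem:ibp}
Let $M=\sum_e\xi_e\alpha_e$, where $\alpha_e$ does not depend on $X_e$. For every $\Psi$ and every integer $q\geq1$,
\begin{equation}\label{eq:ibp}
\E[M\Psi]=\sum_e\E[\pi_e(1-\pi_e)\alpha_e\,\partial_e\Psi],\qquad
\|M\|_{2q}^2\le(2q-1)\Big\|\sum_e|\alpha_e\,\partial_eM|\Big\|_q .
\end{equation}
\end{Lemma}
\begin{proof}
For the identity, condition on the pairs other than $e$. Now take $\Psi=M^{2q-1}$. Each value of $X_e$ has conditional probability at least $\pi_e(1-\pi_e)$. By the mean value theorem, $\pi_e(1-\pi_e)|\partial_e\Psi|$ is thus at most $(2q-1)|\partial_eM|$ times the conditional mean of $M^{2q-2}$. Sum over $e$ and apply H\"older's inequality.
\end{proof}

\subsection{Rooted densities}
A \emph{rooted graph} $J$ is a fixed simple graph in which some vertices, possibly none, are placed at distinct vertices of $[n]$. These are the roots, and the other vertices are \emph{free}. The \emph{density} $\tau_J$ is the average of $\prod_{e\in E(J)}y_e$ over all injections $V(J)\to[n]$ that extend this placement. The \emph{rank} $\rho(J)$ is the number of free vertices minus the number of components without a root. Isolated free vertices affect neither quantity and are discarded.

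Clearly $|\tau_J|\le1$. If a pair $e$ has $i$ endpoints that are not roots, then $\partial_e\tau_J$ is a sum of $O(1)$ terms, each equal to $O(n^{-i})$ times a density of rank at least $\rho(J)-i$.

Substituting $X_e=p+y_e$ gives an exact expansion in unrooted densities,
\begin{equation}\label{eq:hoeff}
f_\theta=m\sum_i\theta_ip^{e_i}+m\sum_{J\neq\emptyset}\theta_J\tau_J .
\end{equation}
The derivative $\partial_{uv}(m\tau_J)$ is half the sum, over oriented edges of $J$, of the density obtained by deleting that edge and rooting its ends at $u$ and $v$. Thus
\begin{equation}\label{eq:field}
\partial_{uv}f_\theta=\theta_-+\theta_\wedge(\delta_{uv}+\delta_{vu})+3\theta_\tri\omega_{uv}+2\theta_=\bar y_{uv}+\cdots .
\end{equation}
Here $\delta_{uv}=\avg_{x\ne u,v}y_{ux}$ and $\omega_{uv}=\avg_{x\neq u,v}y_{ux}y_{vx}$, and $\bar y_{uv}$ is the average of $y_e$ over pairs disjoint from $uv$. The omitted terms are densities of rank at least two, with coefficients independent of $n$.

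Put $h_e=\partial_ef_\beta-\lambda$. This is a linear combination of densities of positive rank, and
\[
\pi_e=\frac1{1+\exp(-\lambda-h_e)}=p+\nu h_e+O(h_e^2).
\]
The derivative $\partial_{e'}\pi_e$ is zero if $e'=e$, is $O(1/n)$ if the pairs share one vertex, and is $O(n^{-2})$ if they are disjoint.

A density is an average of densities of the same rank in which every component has a root. If such a density has rank $\rho\ge1$, some edge joins a root $u$ to a free vertex. Averaging over the position $x$ of this vertex gives
\begin{equation}\label{eq:split}
\tau_J=\avg_xy_{ux}\tau'_x=M+\avg_x(\pi_{ux}-p)\tau'_x,\qquad M=\avg_x\xi_{ux}\tau'_x,
\end{equation}
where $\tau'_x$ has rank $\rho-1$ and does not depend on $X_{ux}$. The derivative bounds above give $|\partial_{ux}M|\le C/n$. So $M=\Os(n^{-1/2})$ by Lemma \ref{lem:ibp}.

\begin{Lemma}\label{lem:loc}
If $\rho(J)\ge1$, then $P_\beta(|\tau_J|>\zeta)=O(n^{-K})$ for all fixed $\zeta,K>0$.
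\end{Lemma}
\begin{proof}
By \cite[Theorem 3.2]{CD}, the cut distance from $G$ to the set of maximizers of $\Phi_\beta$ exceeds $\zeta$ with probability at most $Ce^{-cn^2}$. That theorem uses homomorphism densities, which changes probabilities only by a factor $e^{O(n)}$. The bound is locally uniform in $\beta$, since $P_\gamma\le e^{2m\|\gamma-\beta\|_1}P_\beta$.

Suppose that $G$ is within cut distance $O(\zeta)$ of $p$. Then every density with an edge between two free vertices is $O(\zeta)$. Indeed, once the other vertices are fixed, it is an average of $y_{xx'}$ times a bounded function of $x$ and a bounded function of $x'$.

Closeness in cut distance still allows exceptional vertices (compare \cite{BNN}), which we exclude next. Fix $u$, and condition on a value of $G-u$ within cut distance $O(\zeta)$ of $p$. By the preceding paragraph, if $u$ has degree $z(n-1)$ then $f_\beta$ equals a constant plus $n(U(z)-H(z)+O(\zeta))$. There are $e^{nH(z)+O(\log n)}$ neighborhoods of that size. By \eqref{eq:U}, $|z-p|\le C\sqrt\zeta$ except with probability $e^{-cn}$. So we may assume that all $\delta_{uv}$ are $O(\sqrt\zeta)$.

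A term of $h_{ux}$ with no edge between free vertices is, up to $O(1/n)$, a product of factors $\delta_{ux}$, $\delta_{xu}$ and $\omega_{ux}$. Hence $|h_{ux}|\le C(\sqrt\zeta+|\omega_{ux}|)$. Also $\avg_x\omega_{ux}^2=O(\zeta)$, since up to $O(1/n)$ it is the density of a four-cycle rooted at $u$. Thus $\avg_x|h_{ux}|=O(\sqrt\zeta)$ for all $u$.

Now \eqref{eq:split} gives $|\tau_J|\le C\sqrt\zeta+\Os(n^{-1/2})$ outside an event of exponentially small probability. As $\zeta$ is arbitrary, Markov's inequality finishes the proof.
\end{proof}

\begin{Lemma}\label{lem:rank}
We have $h_e=\Os(n^{-1/2})$, and $\tau_J=\Os(n^{-\rho(J)/2})$ for every rooted graph $J$.
\end{Lemma}
\begin{proof}
Fix $q$. By symmetry, $\mu=\|h_e\|_q$ does not depend on $e$. Call $Z$ \emph{negligible} if $\|Z\|_q\le\zeta\mu+C_\zeta n^{-1/2}$ for every $\zeta>0$. By Lemma \ref{lem:loc}, the product of $h_e$ with a density of positive rank is negligible. So $h_e^2$ is negligible, and by \eqref{eq:split} so is every density of rank at least two.

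By \eqref{eq:split} again, $\omega_{uv}$ differs negligibly from $\nu\avg_xh_{ux}y_{vx}$. Up to $O(1/n)$, this is a combination of densities of rank at least two. Hence $\omega_{uv}$ is negligible. Write $\equiv$ for equality up to a negligible term. Then \eqref{eq:field} and \eqref{eq:split} give
\[
h_{uv}\equiv\beta_\wedge(\delta_{uv}+\delta_{vu})+2\beta_=\tau_-,\qquad
\delta_{uv}\equiv\nu\avg_xh_{ux}\equiv a\,\delta_{uv}+(b-a)\tau_- .
\]
Averaging the second relation over $u,v$ gives $(1-b)\tau_-\equiv0$. Since $a,b<1$, we conclude in turn that $\tau_-$, $\delta_{uv}$ and $h_{uv}$ are negligible. Thus $\mu\le\mu/2+Cn^{-1/2}$, which is the first claim.

For the second claim we use induction on $\rho$, the case $\rho=0$ being trivial. In \eqref{eq:split}, the term $\avg_x(\pi_{ux}-p)\tau'_x$ is $\Os(n^{-\rho/2})$ by H\"older's inequality. Differentiating $M=\tau_J-\avg_{x'}(\pi_{ux'}-p)\tau'_{x'}$ gives
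\[
|\partial_{ux}M|\le|\partial_{ux}\tau_J|+C\avg_{x'\ne x}\Big(\frac{|\tau'_{x'}|}n+\Big(|h_{ux'}|+\frac1n\Big)|\partial_{ux}\tau'_{x'}|\Big)=\Os\big(n^{-1-(\rho-1)/2}\big).
\]
So $\avg_x|\tau'_x\,\partial_{ux}M|=\Os(n^{-\rho})$, and Lemma \ref{lem:ibp} yields $M=\Os(n^{-\rho/2})$.
\end{proof}

\subsection{Unrooted densities}
From now on $J$ is nonempty and has no roots or isolated vertices. Choose an oriented edge of $J$. Let $\tau'_{uv}$ be the density obtained by deleting it and rooting its ends at $u$ and $v$. Then
\begin{equation}\label{eq:SD}
\tau_J=M_J+\avg_{u\ne v}(\pi_{uv}-p)\tau'_{uv},\qquad M_J=\avg_{u\ne v}\xi_{uv}\tau'_{uv},\qquad\E M_J=0 .
\end{equation}
For the edge, the wedge and the triangle, we take $\tau'_{uv}$ to be $1$, $\delta_{uv}$ and $\omega_{uv}$.

We evaluate the last average in the first identity by expanding $\pi_{uv}$ in powers of $h_{uv}$ and applying the following \emph{product rule}. In a product of densities rooted at $u,v$, group the terms by the pattern of coincidences between free vertices of different factors. A pattern that reduces the number of vertices by $i$ has probability $n^{-i}(1+O(1/n))$, which is a rational function of $n$. Repeated edges are removed by $y_e^2=\nu+(1-2p)y_e$. After averaging over $u,v$, the product becomes a finite combination of unrooted densities and a constant.

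The pattern with $i=0$ gives the union of the factors along their roots. A pattern with $i=1$ gives a constant term only if there are exactly two nontrivial factors, both $\delta_{uv}$, both $\delta_{vu}$ or both $\omega_{uv}$. In every other case some edge is not repeated.

\begin{Lemma}\label{lem:unrooted}
If $J$ is connected with $k\le4$ vertices, then $M_J=\Os(n^{-k/2})$. Every $J$ satisfies $\tau_J=\Os(n^{-1})$. If $J$ has at least four vertices, then $\tau_J=\Os(n^{-2})$.
\end{Lemma}
\begin{proof}
For the first claim, $\tau'_{uv}=\Os(n^{1-k/2})$. By Lemma \ref{lem:ibp}, it suffices to show $\partial_eM_J=\Os(n^{-1-k/2})$. Differentiate $M_J=\tau_J-\avg(\pi_{uv}-p)\tau'_{uv}$. The term $\partial_e\tau_J$ has the required order, since it is $O(n^{-2})$ times densities of rank $k-2$. So do the terms containing $\partial_e\pi_{uv}$, because the deterministic bounds on this derivative average to $O(n^{-2})$.

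There remains $\avg(\pi_{uv}-p)\,\partial_e\tau'_{uv}$. Pairs $uv$ sharing one vertex with $e$ form a fraction $O(1/n)$ and contribute
\[
\Os\big(n^{-1}\cdot n^{-1/2}\cdot n^{-1-(k-3)/2}\big)=\Os(n^{-1-k/2}).
\]
Pairs disjoint from $e$ contribute only if $k=4$. For them, $\partial_e\tau'_{uv}$ is a fixed factor $O(n^{-2})$ times a sum of products of variables $y$ joining $uv$ to $e$. These products are nonempty since $J$ is connected. Replace $\pi_{uv}-p$ by $\nu h_{uv}+\Os(1/n)$ and average over $u,v$. Up to $\Os(1/n)$, we get densities rooted at $e$ of rank at least two. The contribution is therefore $\Os(n^{-3})$, as required.

If $J$ has at least two edges, then $\rho(J)\ge2$ and $\tau_J=\Os(1/n)$. For the single edge, \eqref{eq:SD} and \eqref{eq:field} then give $\tau_-=b\tau_-+\Os(1/n)$. This proves the second claim.

For the third claim, connected graphs with at least five vertices are covered by Lemma \ref{lem:rank}. Suppose $J$ is a disjoint union of nonempty graphs $J_1,J_2$. Then $\tau_{J_1}\tau_{J_2}-\tau_J$ is $O(n^{-2})$ plus $O(1/n)$ times densities of nonempty graphs, namely $J$ and the gluings of $J_1$ and $J_2$ at one vertex. So the second claim gives $\tau_J=\Os(n^{-2})$.

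Finally, let $J$ be connected with four vertices. Then $\tau_J=\nu\avg h_{uv}\tau'_{uv}+\Os(n^{-2})$. In the product rule, patterns with $i\ge1$ give $\Os(n^{-2})$, because $\tau'_{uv}$ has two free vertices. Patterns with $i=0$ give graphs with at least five vertices, with one exception. If the deleted edge ends in a leaf, the $\delta$ term at its other end reproduces $J$, with coefficient $a$. Hence $\tau_J$ or $(1-a)\tau_J$ is $\Os(n^{-2})$.
\end{proof}

\begin{Lemma}\label{lem:three}
There are continuous functions $k_0,k_1,k_2$ of $\beta$ such that, with errors $\Os(n^{-2})$,
\[
(1-a)\tau_\wedge=M_\wedge+\frac{\nu a}n,\qquad
\tau_\tri=M_\tri+\frac{3\nu^3\beta_\tri}n,\qquad
(1-b)\tau_-=M_-+\frac{k_0}n+k_1\tau_\wedge+k_2\tau_\tri .
\]
\end{Lemma}
\begin{proof}
In \eqref{eq:SD}, expand $\pi_{uv}$ to third order in $h_{uv}$. The remainder is $\Os(n^{-2})$. By Lemma \ref{lem:unrooted}, we need only keep the graphs with at most three vertices from $i=0$ and the constants from $i=1$.

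For the wedge, these come only from $\nu\beta_\wedge\avg\delta_{uv}^2$, which gives $a(\tau_\wedge+\nu/n)$. For the triangle, every graph from $i=0$ has at least four vertices. The only constant comes from $3\nu\beta_\tri\avg\omega_{uv}^2$ and equals $3\nu^3\beta_\tri/n$. For the edge, the terms of $\nu h_{uv}$ with one edge give $b\tau_-$. All other terms kept are wedges, triangles or constants.
\end{proof}

\section{Proof of Theorem \ref{thm:Z}}\label{app:Z}
We first show that for all $J$ and $K\geq1$,
\begin{equation}\label{eq:momexp}
\E\tau_J=\sum_{k=1}^{K-1}\mu_{J,k}(\beta)\,n^{-k}+O(n^{-K}),
\end{equation}
where $\mu_{J,k}$ is a polynomial in $\beta$, $p$, $(1-a)^{-1}$ and $(1-b)^{-1}$. The case $K=1$ is in Lemma \ref{lem:unrooted}. Assume the statement for $K-1$.

Take expectations in \eqref{eq:SD}, expand $\pi_{uv}$ with remainder $O(h_{uv}^{2K})$, and apply the product rule. Write $J'\succ J$ if $J'$ has more edges than $J$, or equally many edges and more vertices. A pattern with $i=0$ replaces the deleted edge by at least one edge. If it uses exactly one, this is a new pendant edge at $u$ or at $v$, each with coefficient $a$, or a new isolated edge, with coefficient $b-2a$. The result either has more vertices than $J$ or is isomorphic to $J$. The total coefficient $\chi$ of $J$ is $0$, $a$ or $b$, according as the deleted edge has zero, one or two ends of degree one. Therefore
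\[
(1-\chi)\,\E\tau_J=\sum_{J'\succ J}c_{0,J'}\,\E\tau_{J'}+\sum_{i=1}^{K-1}n^{-i}\sum_{J'}c_{i,J'}\,\E\tau_{J'}+O(n^{-K}).
\]
The sums are finite, the last may include $\tau_\emptyset=1$, and the coefficients are polynomials in $\beta$ and $p$.

The double sum has the required expansion by the inductive hypothesis. By Lemma \ref{lem:rank}, \eqref{eq:momexp} holds with zero coefficients if $\rho(J)\ge2K$. Only finitely many graphs remain, and downward induction along $\succ$ proves \eqref{eq:momexp} for them.

Now follow the segment $(p,t\bar\beta)$, $0\le t\le1$, which is stable by Lemma \ref{lem:stable}(b). Write $\E_t$ for the expectation along it. At $t=0$ we have $\psi_n=m\Phi(p)$ exactly. The coefficient of $\tau_-$ in \eqref{eq:hoeff} is constant along the segment, so
\[
\psi_n(\beta)=m\Phi_\beta(p)+m\int_0^1\sum_{J:\,e(J)\ge2}\beta_J\,\E_t\tau_J\,dt .
\]
Inserting \eqref{eq:momexp} gives the expansion. By Lemmas \ref{lem:unrooted} and \ref{lem:three}, the second term is $n$ times
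\[
\frac12\int_0^1\Big(\frac{ta^2}{1-ta}+3t\nu^3\beta_\tri^2\Big)dt=g(\beta),
\]
up to $O(1)$.

By \eqref{eq:hoeff} and \eqref{eq:momexp}, $\partial\psi_n/\partial\beta_i=mp^{e_i}+n\,w_i(\beta)+O(1)$ with $w_i$ continuous. By stationarity, the derivative of $\Phi_\beta(p(\beta))$ in $\beta_i$ is $p^{e_i}$. Integrate over short coordinate segments, compare with the expansion of $\psi_n$, and let $n\to\infty$. This shows $w_i=\partial g/\partial\beta_i$. The entropy formula follows from $\E_\beta\imath_\beta=\psi_n-\langle\beta,\nabla\psi_n\rangle$. \qed

\section{Proof of Lemma \ref{lem:var}}\label{app:var}
Let $\Psi=m(\theta_-\tau_-+\theta_\wedge\tau_\wedge+\theta_\tri\tau_\tri)$. By \eqref{eq:hoeff} and Lemma \ref{lem:unrooted}, $f_\theta-\Psi$ is a constant plus $\Os(|\theta|)$. So it suffices to show $c\,\mathcal I\le\V\Psi\le C\,\mathcal I$. The upper bound follows from Lemmas \ref{lem:unrooted} and \ref{lem:three}.

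For the lower bound, put
\[
\alpha_{uv}=\partial_{uv}\Psi=\theta_-+\theta_\wedge(\delta_{uv}+\delta_{vu})+3\theta_\tri\omega_{uv}.
\]
Then $M=\sum_e\xi_e\alpha_e=m(\theta_-M_-+2\theta_\wedge M_\wedge+3\theta_\tri M_\tri)$ has mean zero and $\E M^2\le C\,\mathcal I$. The product rule gives, with errors $O(n^{-2})$,
\[
\E\delta_{uv}^2=\frac{\nu}{(1-a)n},\qquad\E\omega_{uv}^2=\frac{\nu^2}n,\qquad\E[\delta_{uv}\delta_{vu}]=\E[\delta_{uv}\omega_{uv}]=0 .
\]
Also $\E\delta_{uv}$ and $\E\omega_{uv}$ are $O(1/n)$. The cross terms in $m\E\alpha_e^2$ are thus $O(n^{-1/2}\mathcal I)$, and $m\E\alpha_e^2\ge c\,\mathcal I$. Since $\pi_e(1-\pi_e)\ge c$, \eqref{eq:ibp} gives $\E[M\Psi]\ge c\,\mathcal I$. By Cauchy--Schwarz, $\V\Psi\ge c\,\mathcal I$. \qed

\section{Proof of Theorem \ref{thm:BE}}\label{app:BE}
By \eqref{eq:hoeff} and Lemmas \ref{lem:unrooted} and \ref{lem:three},
\[
f_\theta-\E f_\theta=M+\Os(1),\qquad M=\sum_e\xi_e\alpha_e=\Os(n),\qquad
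\alpha_{uv}=\frac{\theta_-}{1-b}+k(\delta_{uv}+\delta_{vu})+k'\omega_{uv},
\]
where $k,k'$ are bounded constants. Put $\Gamma_e=\pi_e(1-\pi_e)\,\alpha_e\,\partial_ef_\theta$, which is bounded. By \eqref{eq:field} and Lemma \ref{lem:rank}, $\Gamma_e$ equals $\nu\theta_-^2/(1-b)$, plus a linear combination of densities of positive rank, plus $\Os(1/n)$. Averaging over $e$ turns these densities into unrooted ones, which are $\Os(1/n)$. Hence
\begin{equation}\label{eq:kernel}
s_n^{-2}\sum_e\Gamma_e=1+\Os(1/n).
\end{equation}
Moreover, by Lemma \ref{lem:loc}, with probability $1-O(1/n)$ we have $\Gamma_e\ge c$ for all $e$.

Let $Z=(f_\theta-\E f_\theta)/s_n$, and choose $\zeta=C/n$ so that $|\partial_eZ|\le\zeta$ for all $e$. For a Lipschitz function $\varphi$, \eqref{eq:ibp} gives
\begin{equation}\label{eq:stein}
s_n^{-1}\E[M\varphi(Z)]=s_n^{-2}\sum_e\E[\Gamma_e\,\varphi'_e].
\end{equation}
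Here $\varphi'_e$ is the average of $\varphi'$ between the two values of $Z$ obtained by setting $X_e$ to $0$ and to $1$. Both values are within $\zeta$ of $Z$.

First let $\varphi$ rise from $-2\zeta$ to $2\zeta$ with slope one on $[x-2\zeta,x+2\zeta]$, and be constant on either side. The left side of \eqref{eq:stein} is $O(1/n)$. The right side is at least $cP_\beta(|Z-x|\le\zeta)-O(1/n)$. Therefore
\begin{equation}\label{eq:anti}
P_\beta(|Z-x|\le\zeta)=O(1/n)\qquad\text{uniformly in }x.
\end{equation}

Next let $\varphi$ be the bounded solution of Stein's equation
\[
\varphi'(z)-z\varphi(z)=\mathbf 1\{z\le x\}-(1-Q(x)).
\]
It satisfies $|\varphi|\le1$ and $|\varphi'|\le1$ \cite[Lemma 2.3]{CGS}. The equation then gives
\[
|\varphi'_e-\varphi'(Z)|\le(|Z|+1)\zeta+\mathbf 1\{|Z-x|\le\zeta\}.
\]
The left side of \eqref{eq:stein} is $\E[Z\varphi(Z)]+O(1/n)$. By \eqref{eq:kernel} and \eqref{eq:anti}, the right side is $\E\varphi'(Z)+O(1/n)$. Thus $P_\beta(Z\le x)=1-Q(x)+O(1/n)$, uniformly in $x$. \qed

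\end{document}
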